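# Maximal Hypersurfaces in Conformally Flat Pseudo-Spaces Whose Conformal Factor Depends on One Lightlike Coordinate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Calabi–Bernstein theorem, Conformally flat pseudo-space, Maximal hypersurface, Plane wave

**2010 AMS:** 53C42, 53C50, 35B53

**Abstract.** We study maximal spacelike hypersurfaces for the Minkowski metric divided by $\lambda^2$, where $\lambda$ is a smooth function of one lightlike coordinate. When $\lambda$ is defined on the whole line and lies between two positive constants, we prove in every dimension that all complete maximal hypersurfaces and all entire maximal graphs are explicit cylinders. This extends the theorem of Calabi, Cheng and Yau with no energy condition, no bound on the derivatives of $\lambda$ and no bound on the hyperbolic angle. For the factor $\lambda=\sqrt{x_2-x_1}$ in dimension three, we classify the complete maximal surfaces by measures on a circle.

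## 1. Introduction

A conformal change of a Lorentzian metric preserves light cones, and hence the class of spacelike hypersurfaces. It does not preserve area. One may therefore ask which global theorems on maximal hypersurfaces, that is, spacelike hypersurfaces of zero mean curvature, survive such a change.

Surfaces of prescribed curvature in conformally flat spaces have often been studied under a rotational or helicoidal symmetry [1, 2]. Yerlikaya [3] carried this study to Lorentzian signature, with emphasis on bounded conformal factors. Sancı and Yerlikaya [4] then treated three cylindrical factors, one for each causal character of the axis. For the lightlike axis, whose factor is $\sqrt{x_2-x_1}$, they could integrate the curvature equations only in special cases. Behind these constructions lies the problem of finding all complete examples, without a symmetry assumption.

For the Minkowski metric, the answer is the theorem of Calabi [5] and Cheng and Yau [6]: complete or entire maximal hypersurfaces are hyperplanes. Its best known extensions impose a sign on the ambient curvature [7, 8]. The closest to our setting is due to Pelegrín, Romero and Rubio [9]. It concerns three-dimensional spaces with a parallel lightlike vector field that satisfy the timelike convergence condition. See [10] for weighted areas in dimension three.

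In this study, the factor $\lambda$ is a function of $t=x_2-x_1$. Theorem 3.6 states that, in every dimension, if $\lambda:\mathbb R\to(0,\infty)$ is smooth and lies between two positive constants, then complete or entire maximal hypersurfaces are cylinders. In dimension $n+2$, the Ricci tensor is $n(\lambda''/\lambda)\,dt^2$. Thus every nonconstant factor in this class violates the null convergence condition, and $\lambda''$ may be unbounded. To our knowledge, no theorem of this kind was available. Theorem 3.7 treats the three-dimensional lightlike-axis space of [4], where the complete maximal surfaces instead form an infinite-dimensional family.

The proof of Theorem 3.6 does not use the Simons identity, and its estimates never involve $\lambda'$. Several ingredients have known origins. The fluid form of the equation goes back to Bordemann and Hoppe [11] for timelike membranes. Identity (2.5) is the Lasry–Lions monotonicity [12], and (3.5) is a pointwise form of displacement convexity [13]. Lemma 3.2 follows De Giorgi's improvement of flatness and uses the regularity of laminates [14]. Lemma 3.3 is inspired by Bartnik's gradient estimate [15] and by the role of light rays in area maximizing hypersurfaces [16].

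## 2. Preliminaries

### 2.1. Notation and the Basic Equations

Let $n\ge1$. In $\mathbb R^{n+2}_1$, put $t=x_2-x_1$, $v=(x_1+x_2)/2$ and $z=(x_3,\dots,x_{n+2})$. For a smooth positive function $\lambda$ on an open interval $I$, let
$$\mathbb F_\lambda=\Big(I\times\mathbb R\times\mathbb R^n,\ \frac{2\,dt\,dv+|dz|^2}{\lambda(t)^2}\Big),\qquad \omega=\lambda^{-(n+1)}.$$
When $0\in I$, put $\tau(t)=\int_0^t\omega^2$. Hypersurfaces are smooth, connected and without boundary.

The symbols $\nabla,\operatorname{div},\Delta$ refer to $z$, while $\partial,\operatorname{Div}$ refer to $X=(t,z)$. We write $B_r(X)$ for a closed Euclidean ball in $\mathbb R^{n+1}$, and $B_r=B_r(0)$.

For a graph $v=V(t,z)$, set $b=-\nabla V$ and $P=2V_t-|\nabla V|^2$. The induced metric is
$$\lambda^{-2}\big(P\,dt^2+|dz-b\,dt|^2\big),\tag{2.1}$$
so the graph is spacelike when $P>0$, and its area is $\int\omega\sqrt P$. Put $\varphi=\sqrt P/\omega$, $\mu=1/\varphi$ and $J=(\mu,\mu b)$. The graph is maximal exactly when $\operatorname{Div}J=0$. We then call $V$ a *solution*. With $D=\partial_t+b\cdot\nabla$, a solution satisfies
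$$D\varphi=\varphi\operatorname{div}b,\qquad Db=-\omega^2\varphi\nabla\varphi,\qquad DV=\tfrac12(P-|b|^2).\tag{2.2}$$

Along a straight line of direction $(1,p)$,
$$\frac{d}{dt}V+\frac{|p|^2}2=\frac12\big(P+|b-p|^2\big).\tag{2.3}$$
Hence, on a convex domain where $P\ge0$,
$$V(t_2,z_2)-V(t_1,z_1)\ge-\frac{|z_2-z_1|^2}{2(t_2-t_1)},\qquad t_1<t_2.\tag{2.4}$$

For two spacelike graphs $V$ and $V^*$, direct expansion gives
$$\mathcal E:=-(J-J^*)\cdot\partial(V-V^*)=\tfrac12\omega^2(\mu^*-\mu)(\varphi^2-\varphi^{*2})+\tfrac12(\mu+\mu^*)|b-b^*|^2\ge0.\tag{2.5}$$
Testing with $(V^*-V)_+$ yields the comparison principle for solutions on bounded domains.

The *rescaling* with parameters $(X_0,\Lambda,p,y)$, where $\Lambda,y>0$, is
$$\widetilde V(t,z)=\frac{V(t_0+\Lambda t,\ z_0+\Lambda tp+\Lambda yz)-V(X_0)+\Lambda y\,p\cdot z+\frac12\Lambda t|p|^2}{\Lambda y^2}.\tag{2.6}$$
It is a solution for the weight $\omega(t_0+\Lambda t)$, with $\tilde b=(b-p)/y$ and $\tilde\varphi=\varphi/y$. A composition of rescalings is a rescaling. The *reflection* $-V(-t,z)$ is a solution for the weight $\omega(-t)$.

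### 2.2. The Reduction to Graphs

**Lemma 2.1.** *Let $V$ be a solution on $I'\times\mathbb R^n$, where $[-1,1]\subset I'$, $V(0)=0$ and $V(1,0)-V(-1,0)\le1$. For every $T\in I'$ with $T>1$, there is $z_T$ such that*
$$|z_T|+|V(T,z_T)|\le C.$$
*The constant depends only on $n$, an upper bound for $T$, and positive upper and lower bounds for $\omega$ on $[0,T]$. If $I'=\mathbb R$ and $K^{-1}\le\omega\le K$, then for all $L,\varepsilon>0$,*
$$|V(t,z)|\le C(n,K,L,\varepsilon)+\varepsilon|z|^2\qquad(|t|\le L).\tag{2.7}$$

*Proof.* Since $V(\cdot,0)$ increases, $|V(\pm1,0)|\le1$. By (2.4), $V\ge-1-|z|^2/(2t+2)$ for $t\ge0$. Therefore
$$m(t)=\min_z\Big[V(t,z)+\frac{|z|^2}{2t+1}\Big]$$
is attained, and $-1\le m(0)\le0$. Applying (2.3) to lines through $(-\frac12,0)$ shows that $m$ is strictly increasing.

Let $\sigma(t)=\int_0^t\omega(s)^2(2s+1)^{2n}ds$. The function
$$V^*=-\frac{|z|^2}{2t+1}+m(0)+\big(m(T)-m(0)\big)\frac{\sigma(t)}{\sigma(T)}$$
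is a solution, because $b^*=2z/(2t+1)$ and $\varphi^*$ is a positive multiple of $(2t+1)^n$. We have $V\ge V^*$ at $t=0$, at $t=T$ and for large $|z|$. Comparison, evaluated at $(1,0)$, gives $m(T)\le2\sigma(T)/\sigma(1)$. Together with the lower bound for $V$, this bounds a minimizer $z_T$ and the value $V(T,z_T)$.

Now (2.4) gives $V(t,z)\le V(T,z_T)+|z-z_T|^2/(2(T-t))$. Taking $T$ large proves the upper bound in (2.7), and reflection proves the lower bound. □

**Lemma 2.2.** *Let $\Sigma$ be a maximal hypersurface of $\mathbb F_\lambda$. Suppose that $\Sigma$ is complete, or that $I=\mathbb R$ and $\Sigma$ is an entire graph over $\{x_1=0\}$. Then $\Sigma$ is the graph of a solution on $I\times\mathbb R^n$.*

*Proof.* The map $(t,z)$ is a local diffeomorphism on $\Sigma$, since $\partial_v$ is lightlike. Let $I'=t(\Sigma)$, an open interval.

If $\Sigma$ is complete, each component of a level set of $t$ is complete for $|dz|^2$, so $z$ maps it diffeomorphically onto $\mathbb R^n$. Lifting radial segments identifies $\Sigma$ with $\{z=0\}\times\mathbb R^n$. The curve $\{z=0\}$ is then connected, and $t$ is injective on it. Thus $\Sigma$ is a graph over $I'\times\mathbb R^n$.

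If $\Sigma$ is an entire graph, any two of its points are spacelike separated, so each $v$-line meets it at most once. Take $t\in I'$ and points of $\Sigma$ at levels $t_1<t<t_2$. The two ends of a $v$-line at level $t$ are timelike related to these points, with opposite time orientations. The line therefore crosses $\Sigma$, and the same conclusion holds.

Suppose that $\beta=\sup I'$ belongs to $I$. After a rescaling, Lemma 2.1 applies with a constant uniform in $T<\beta$. By (2.3), the integrals of $P+|b-p_T|^2$ along the segments from $0$ to $(T,z_T)$, where $p_T=z_T/T$, are bounded. A subsequential limit is a line along which $\int_0^\beta(P+|b-p|^2)\,dt<\infty$. Its lift to $\Sigma$ has finite length by (2.1), and converges in $\mathbb F_\lambda$ to a point with $t=\beta$. Under either hypothesis this point belongs to $\Sigma$, a contradiction. Reflection treats $\inf I'$. □

## 3. Results

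**Factors between two positive constants.** Until Theorem 3.6, we assume $I=\mathbb R$ and $K^{-1}\le\omega\le K$. This class is preserved by rescaling and reflection. Constants depend only on $n$ and $K$ unless otherwise stated. The weight may vary along a sequence of solutions.

For uniformly elliptic equations in divergence form with bounded measurable coefficients, we use the local boundedness, Caccioppoli, De Giorgi–Nash and Harnack estimates [17, Chapter 8]. We also use Morrey's criterion [17, Theorem 7.19]: if $\int_{B_r(X)}|\partial h|^2\le M^2r^{n-1+2\alpha}$ on all small balls, then locally $[h]_{C^\alpha}\le CM$.

Put $A=\operatorname{diag}(\omega^{-2},1,\dots,1)$ and $L_0h=\operatorname{Div}(A\,\partial h)$.

**Lemma 3.1.**

*(a) There is $\alpha>0$ such that, if $L_0h=f$ in a ball, then on each smaller concentric ball*
$$\|A\,\partial h\|_{C^\alpha}\le C\big(\|h\|_{L^1}+\|f\|_\infty\big),$$
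*where $C$ also depends on the radii.*

*(b) Let $V$ be a solution with $\varphi+\mu+|b|\le M$ on $B_2$. The components of $b$ solve a homogeneous divergence form equation whose ellipticity constants depend only on $n,K,M$. Moreover, $\operatorname{osc}_{B_1}\varphi\le C_M\operatorname{osc}_{B_2}b$.*

*Proof.* (a) Difference quotients give $L_0h_{z_i}=\partial_{z_i}f$. The De Giorgi–Nash and Caccioppoli estimates yield the Hölder bound for $\nabla h$ and Morrey's condition for $\partial\nabla h$. The function $q=\omega^{-2}h_t$ satisfies $q_t=f-\Delta h$ and $\nabla q=\omega^{-2}\nabla h_t$. Hence Morrey's criterion applies to $q$.

(b) The vector $J$ is the gradient of $\omega\sqrt P$ with respect to $\partial V$. The corresponding Hessian is bounded and uniformly negative definite in the stated range. Differentiating $\operatorname{Div}J=0$ in $z_i$ gives the equation. As in (a),
$$\int_{B_r(X)}|\partial b|^2\le C_Mr^{n-1+2\alpha_M}\big(\operatorname{osc}_{B_2}b\big)^2$$
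on small interior balls. By (2.2), $|\partial\varphi|\le C_M|\partial b|$, and Morrey's criterion finishes the proof. □

The next lemma makes no quantitative assumption on $\partial V$.

**Lemma 3.2.** *There is $\delta_0>0$ such that a solution with $|V-\tau/2|\le\delta\le\delta_0$ on $B_1$ satisfies $|b(0)|+|\varphi(0)-1|\le C\delta$.*

*Proof.* **Step 1: an energy inequality.** Let $V^*$ be a spacelike graph with $\frac12\le\varphi^*\le2$ and $|b^*|\le1$. By (2.5), $\mathcal E$ is comparable to $(1+\mu)\big(|\varphi-\varphi^*|^2+|b-b^*|^2\big)$. It follows that
$$|J-J^*|+|\partial(V-V^*)|\le C(\sqrt{\mathcal E}+\mathcal E),\tag{3.1}$$
and, in the case $V^*=\tau/2$,
$$J=(1,0)-A\,\partial(V-\tau/2)+O(\mathcal E).\tag{3.2}$$
For small $\mathcal E$, these are Taylor expansions. Otherwise they follow from $|J|+|\partial V|\le C(1+\mathcal E)$.

Suppose also that $J^*=J^0+O(\delta)$ on a ball, with $\operatorname{Div}J^0=0$. Let $|\partial\psi|\le C\delta$, and let $\Omega=\{\pm(V-V^*)>\psi\}$ be relatively compact in the interior of that ball. Test $\operatorname{Div}(J-J^0)=0$ with $(\pm(V-V^*)-\psi)_+$. By (3.1),
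$$\int_\Omega\mathcal E\le C\delta\int_\Omega\big(\sqrt{\mathcal E}+\mathcal E+\delta\big).$$
For small $\delta$, we obtain
$$\int_\Omega\mathcal E\le C\delta^2|\Omega|,\qquad\int_\Omega|\partial(V-V^*)|\le C\delta|\Omega|.\tag{3.3}$$

**Step 2: approximation in $L^1$.** Take $V^*=\tau/2$ and $\psi=\delta(8|X|^2-5)$, so that $\Omega\supset B_{1/2}$. By (3.2) and (3.3),
$$L_0(V-\tau/2)=\operatorname{Div}F\ \text{ in }B_{1/2},\qquad\|F\|_{L^1(B_{1/2})}\le C\delta^2.$$
Extend the bounded field $F$ by zero, and solve $L_0W=\operatorname{Div}F$ with $W\in H_0^1(B_1)$. If $|f|\le1$ and $h\in H^1_0(B_1)$ solves $L_0h=f$, then Lemma 3.1(a) gives
$$\Big|\int Wf\Big|=\Big|\int F\cdot\partial h\Big|\le C\delta^2.$$
Thus $\|W\|_{L^1}\le C\delta^2$. The function $H=V-\tau/2-W$ solves $L_0H=0$ in $B_{1/2}$, so $|H|+\|A\,\partial H\|_{C^\alpha}\le C\delta$ on $B_{1/3}$.

**Step 3: uniform approximation.** Take $V^*=\tau/2+H$ and $J^0=(1,0)-A\,\partial H$. Then $V-V^*=W=O(\delta)$ on $B_{1/3}$. Fix $X_0\in B_{1/8}$, and choose $C_1$ so that $U=\pm W-C_1\delta|X-X_0|^2$ is negative on $\partial B_{1/8}(X_0)$.

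For $k\ge0$, let $f(k)=\int(U-k)_+$, integrating over this ball. The Sobolev inequality and (3.3) give
$$f(k)\le C\delta\,|\{U>k\}|^{\frac{n+2}{n+1}}=C\delta\,(-f'(k))^{\frac{n+2}{n+1}}$$
for almost every $k$. Integration yields $\max U\le C\delta^{\frac{n+1}{n+2}}f(0)^{\frac1{n+2}}$. Since $f(0)\le C\delta^2$,
$$|W|\le C\delta^{1+1/(n+2)}\quad\text{on }B_{1/8}.$$

**Step 4: iteration.** Write $A\,\partial H(0)=(\frac12(y^2-1),-p)$ with $y>0$, so that $|p|+|y-1|\le C\delta$. For $\vartheta\le1/16$, we have on $B_{2\vartheta}$
$$\big|V-V(0)+p\cdot z-\tfrac12|p|^2t-\tfrac12y^2\tau\big|\le C\delta\big(\vartheta^{1+\alpha}+\delta^{1/(n+2)}\big).$$
Choose first $\vartheta$ and then $\delta_0$ small. The rescaling $(0,\vartheta,p,y)$ then satisfies the hypothesis with $\delta/2$.

Iteration gives rescalings $(0,\vartheta^k,p_k,y_k)$ with error $2^{-k}\delta$. The pairs $(p_k,y_k)$ converge to a point within $C\delta$ of $(0,1)$. Since $V$ is differentiable and $\omega$ is continuous at the origin, this point is $(b(0),\varphi(0))$. □

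We now introduce the elliptic operator
$$\mathcal Lf=D^2f+\omega^2\varphi\operatorname{div}(\varphi\nabla f),\qquad\Gamma(f)=(Df)^2+P|\nabla f|^2,$$
where $D^2f=D(Df)$. It obeys $\mathcal L(F(f))=F'\mathcal Lf+F''\Gamma(f)$. From (2.2),
$$\mathcal Lt=\mathcal Lz_i=0,\qquad\mathcal L\tau=(\omega^2)',\qquad\mathcal LV=\tfrac12(\omega^2)'\varphi^2.\tag{3.4}$$
Since $\nabla b$ is symmetric, $D\operatorname{div}b=\operatorname{div}Db-|\nabla b|^2$. With $G=|\nabla b|^2+\omega^2|\nabla\varphi|^2$, this gives
$$\mathcal L\log\varphi=-G,\qquad\Gamma(\log\varphi)\le nG,\qquad\mathcal L\varphi^\kappa\le-\tfrac\kappa2\varphi^\kappa G\quad\Big(\kappa=\frac1{2n}\Big).\tag{3.5}$$
The derivative of the weight cancels in the combination
$$\mathcal L\big(V-\tfrac12\tau\varphi^2\big)=-\omega^2D(\varphi^2)-\tfrac12\tau\,\mathcal L(\varphi^2).\tag{3.6}$$
This cancellation allows a barrier argument with no control of $\omega'$.

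**Lemma 3.3.** *Let $V_j$ be solutions on $\mathbb R^{n+1}$ with $V_j(0)=0$ and $V_j(1,0)-V_j(-1,0)\le1$. Let $a_j\ge0$ and $X_j$ be bounded sequences, and let $R_j\to\infty$. Suppose that*
$$\varphi_j^2\ge a_j\ \text{ on }B_{R_j},\qquad\varphi_j(X_j)^2-a_j\to0.$$
*Then a subsequence of $U_j=V_j-a_j\tau_j/2$ converges locally uniformly to $-p\cdot z+\frac12|p|^2t$ for some $p\in\mathbb R^n$.*

*Proof.* Bounded translations preserve the form of (2.7), which is the only consequence of the normalization that we use. We may thus assume $X_j=0$ and $U_j(0)=0$. The $U_j$ satisfy (2.7) uniformly. They also satisfy (2.4) on any fixed ball for large $j$, because $2\partial_tU_j-|\nabla U_j|^2=\omega_j^2(\varphi_j^2-a_j)$.

We claim that, for each $T\ge1$,
$$\max_z\Big[U_j(-T,z)-\frac{|z|^2}{2T}\Big]\longrightarrow0.\tag{3.7}$$
By (2.7), the maximizers stay in a fixed ball, even if the denominator is replaced by $2(T+2s)$ with $0\le s\le1$. By (2.4), the maximum in (3.7) is nonpositive for large $j$.

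Suppose it is at most $-4g<0$ along a subsequence. Fix $s>0$ so small that the maximum with denominator $2(T+2s)$ is at most $-3g$. Put
$$Q=\frac{|z|^2}{2(2s-t)}+\psi(t),\qquad Z=[-T,s]\times\{|z|\le r\},$$
where $\psi$ is smooth, $\psi'>0$, $\psi(-T)=-2g$ and $\psi(0)=-g$. Choosing $\psi(s)$ and $r$ large, independently of $j$, we have
$$U_j-Q\le-g\ \text{ on }\partial Z,\qquad(U_j-Q)(0)=g.$$

Drop the index $j$, and allow constants to depend on $Z$, $Q$ and $\sup a_j$. Fix $\eta>0$ with $|\tau|\eta\le g$ on $Z$. On the compact set $Z'=Z\cap\{\varphi^2\le a+\eta\}$, define
$$\Theta=V-\tfrac12\tau\varphi^2-Q,\qquad\Phi=\varphi^\kappa-a^{\kappa/2}-\varepsilon(e^{k\Theta}-1).$$
We shall choose $k$ large and then $\varepsilon$ small, both independent of $j$.

The functions $\varphi$ and $\Theta$ are uniformly bounded on $Z'$, and $\Theta\le-g/2$ on $Z'\cap\partial Z$. For small $\varepsilon$, it follows that $\Phi>0$ on $Z'\cap\partial Z$ and wherever $\varphi^2=a+\eta$. But $\Theta(0)=g$, so $\Phi(0)<0$ for large $j$. Hence $\Phi$ has an interior local minimum.

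By (2.2),
$$D\Theta=-\psi'-\tfrac12|b+\nabla Q|^2-\tau\varphi D\varphi.$$
At the minimum, $\kappa\varphi^{\kappa-1}D\varphi=\varepsilon ke^{k\Theta}D\Theta$. For small $\varepsilon$, this gives $|\tau\varphi D\varphi|\le|D\Theta|$, and therefore
$$|D\Theta|\ge c(1+|b|^2),$$
with $c>0$ independent of $k$ and $\varepsilon$. By (3.4), $|\mathcal LQ|\le C(1+|b|^2)$ on $Z'$. Then (3.5) and (3.6) give $|\mathcal L\Theta|\le C(1+|b|^2+\varphi^2G)$. At the minimum we thus have
$$0\le\mathcal L\Phi\le-\tfrac\kappa2\varphi^\kappa G-\varepsilon ke^{k\Theta}\Big[kc^2(1+|b|^2)^2-C(1+|b|^2)-C\varphi^2G\Big].$$
Take $kc^2>C$, and then $\varepsilon$ so small that also $C\varepsilon ke^{k\Theta}\varphi^{2-\kappa}\le\kappa/2$. The right side is negative. This contradiction proves (3.7).

By (3.7), reflection and a diagonal argument, for each integer $T\ge1$ there are points converging to $(\pm T,\pm Tp_T^\pm)$ at which $U_j$ tends to $\mp\frac T2|p_T^\pm|^2$. Applying (2.4) between the levels $-T$ and $S$ gives
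$$T|p_T^-|^2+S|p_S^+|^2\le\frac{|Tp_T^-+Sp_S^+|^2}{T+S}.$$
By strict convexity, all these vectors equal a single $p$. Applying (2.4) between these points and $(t,z)$ gives, locally uniformly in $|t|<T$,
$$-\frac{|z-tp|^2}{2(T+t)}-o(1)\le U_j+p\cdot z-\tfrac12|p|^2t\le\frac{|z-tp|^2}{2(T-t)}+o(1).$$
Let $j\to\infty$ and then $T\to\infty$. □

For a solution on $\mathbb R^{n+1}$, a point $X$ and $\Lambda>0$, define $y(X,\Lambda)>0$ by
$$y(X,\Lambda)^2=\min_p\Big[\frac{V(X+\Lambda(1,p))-V(X-\Lambda(1,p))}{\Lambda}+|p|^2\Big].\tag{3.8}$$
The minimum is attained by (2.7), applied to a rescaling, and it is positive by (2.3). Let $p(X,\Lambda)$ be any minimizer.

Call $V$ *normalized* if $V(0)=0$, $y(0,1)=1$ and $p=0$ is a minimizer for $(0,1)$. By (2.3), the rescaling $(X,\Lambda,p(X,\Lambda),y(X,\Lambda))$ is always normalized. Denote by $E_r(X,\Lambda)$ the image of $B_r$ under the affine map used in this rescaling.

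**Corollary 3.4.** *There are $c>0$ and $R\ge2$ such that every normalized solution has the following properties.*

*(a) $c\le\min_{B_1}\varphi\le K$.*

*(b) If $\min_{B_1}\varphi\le(1+1/R)\min_{B_R}\varphi$, then $\varphi(0)+|b(0)|\le R$.*

*Proof.* By (2.3), $\frac12\int_{-1}^1P(t,0)\,dt\le1$, which gives the upper bound in (a). If the lower bound failed, Lemma 3.3 with $a_j=0$ would give $V_j\to-p\cdot z+\frac12|p|^2t$. The bracket in (3.8) for $(0,1)$ would then tend to zero at this $p$, contradicting normalization.

If (b) failed for every $R=j$, we could apply Lemma 3.3 with $a_j=\min_{B_j}\varphi_j^2$. By (a), these numbers lie between two positive constants. The rescalings $(0,1,p,\sqrt{a_j})$ then satisfy Lemma 3.2 for large $j$ in a subsequence. This bounds $\varphi_j(0)+|b_j(0)|$, a contradiction. □

**Proposition 3.5.** *Every normalized solution satisfies $\varphi+\mu+|b|\le C(n,K)$ on $B_1$.*

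*Proof.* **Step 1: $|b|\le C\varphi$ on $B_1$.** By (2.7), $|V|\le C+|z|^2/8$ for $|t|\le2$. Comparing a minimizer in (3.8) with $p=0$ gives, for $X\in B_1$ and $\Lambda\le1$,
$$y(X,\Lambda)+|p(X,\Lambda)|\le C\Lambda^{-1/2},\qquad E_R(X,\Lambda)\subset B_{C\sqrt\Lambda}(X).\tag{3.9}$$
Fix $\theta\in(0,1)$ with $C\sqrt\theta\le1$. For $X\in B_1$ and $k\ge0$, put
$$y_k=y(X,\theta^k),\quad p_k=p(X,\theta^k),\quad E^k=E_1(X,\theta^k),\quad m_k=\min_{E^k}\varphi.$$
Apply (3.9) and Corollary 3.4(a) to the normalized rescaling at level $k$. This gives
$$E_R(X,\theta^{k+1})\subset E^k,\qquad y_{k+1}+|p_{k+1}-p_k|\le Cy_k,\qquad cy_k\le m_k\le Ky_k.$$
In particular, $m_k\le m_{k+1}\le Cm_k$ and $m_k\le\varphi(X)$.

Let $\gamma=1+1/R$. Since $(m_k)$ is bounded, there is a least $N=N(X)\ge1$ with $m_N\le\gamma m_{N-1}$. Corollary 3.4(b), applied at level $N$, gives
$$\varphi(X)+|b(X)-p_N|\le Ry_N.$$
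By the minimality of $N$,
$$C^{-i-1}\varphi(X)\le m_{N-i}\le\gamma^{1-i}\varphi(X)\qquad(0\le i\le N).\tag{3.10}$$
Hence $\sum_{k\le N}y_k\le C\varphi(X)$. Also $|p_0|\le C$ and $\varphi(X)\ge c$. Consequently,
$$|b(X)|+\max_{k\le N}|p_k|\le C\varphi(X),\qquad\theta^{N/2}\le C/\varphi(X),\tag{3.11}$$
where the last inequality follows from (3.9).

**Step 2: choosing points.** Suppose that normalized solutions $V_j$ satisfy $\varphi_j(0)\to\infty$. Let $X_j$ maximize $(1-|X|)\varphi_j(X)$ on $B_1$, and put $Y_j=\varphi_j(X_j)$ and $r_j=(1-|X_j|)/2$. Then
$$r_jY_j\to\infty,\qquad\varphi_j\le2Y_j\ \text{ and }\ |b_j|\le CY_j\ \text{ on }B_{r_j}(X_j).$$

Consider points $X_j'\in B_{r_j/2}(X_j)$ with $\varphi_j(X_j')/Y_j$ bounded away from zero, and fix $i$. Perform Step 1 at $X_j'$. By (3.9) and (3.11), $N\to\infty$ and $E^{N-i-1}$ has diameter $O(1/Y_j)$. It therefore lies in $B_{r_j}(X_j)$ for large $j$.

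By (3.10), both $y_{N-i}$ and the values of $\varphi_j$ on this set are comparable to $Y_j$. By (3.11), $|p_{N-i}|\le CY_j$. Thus:

$(*)$ The normalized rescaling at $X_j'$ and level $N-i$ satisfies the hypothesis of Lemma 3.1(b), with $M$ independent of $j$.

**Step 3: $b_j=o(Y_j)$ near $X_j$.** For $r\le r_j$, put $\beta_j(r)=\max_{B_r(X_j)}|b_j|/Y_j\le C$. Suppose that $\beta_j(r_j/4)\ge c'>0$ along a subsequence.

Choose integers $h_j\to\infty$ with $r_jY_j/h_j\to\infty$, and divide $[r_j/4,r_j/2]$ into $h_j$ equal intervals. On one of them, say $[r,r']$, the function $\beta_j$ increases by at most $C/h_j$. Let $X_j'$ maximize $|b_j|$ on $B_r(X_j)$, and let $e_j$ be the unit vector in the direction of $b_j(X_j')$. By (3.11), $(*)$ applies.

For fixed $i$ and large $j$, we have $E^{N-i-1}\subset B_{r'}(X_j)$. The function $\beta_j(r')Y_j-e_j\cdot b_j$ is nonnegative there and is $o(Y_j)$ at $X_j'$. By $(*)$ and Harnack's inequality,
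$$|b_j|\ge(c'-o(1))Y_j\quad\text{on }E^{N-i}.$$
At a minimum point of $\varphi_j$ on this set, however, (3.10) and (3.11) give $|b_j|\le C\gamma^{1-i}Y_j$, with $C$ independent of $i$. This is a contradiction for large $i$. Hence $\beta_j(r_j/4)\to0$.

**Step 4: conclusion.** Apply $(*)$ with $X_j'=X_j$ and $i=2$. Step 3 and Lemma 3.1(b) give $\operatorname{osc}_{E^{N-2}}\varphi_j=o(Y_j)$. But $\varphi_j(X_j)=Y_j$, while $m_{N-2}\le Y_j/\gamma$. This is impossible.

Therefore $\varphi(0)\le C$ for every normalized solution. Rescaling gives $\varphi(X)\le Cy(X,1)$, which is bounded on $B_1$ by (3.9). Corollary 3.4(a) and (3.11) bound $\mu$ and $b$. □

We are now ready for the main result.

**Theorem 3.6.** *Let $n\ge1$, and let $\lambda:\mathbb R\to(0,\infty)$ be smooth with $0<\inf\lambda\le\sup\lambda<\infty$. Let $\Sigma$ be a maximal hypersurface of $\mathbb F_\lambda$ that is complete or is an entire graph over $\{x_1=0\}$. Then $\Sigma$ is a cylinder*
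$$v=c-p\cdot z+\frac{|p|^2}2\,t+\frac a2\int_0^t\lambda(s)^{-2(n+1)}\,ds,\qquad a>0,\ p\in\mathbb R^n,\ c\in\mathbb R.\tag{3.12}$$
*Conversely, each cylinder (3.12) is maximal and complete.*

*Proof.* By Lemma 2.2, $\Sigma$ is the graph of a solution on $\mathbb R^{n+1}$. Apply Proposition 3.5 to its normalized rescalings at $X=0$. Evaluation at the origin shows that $y(0,\Lambda)$ is comparable to $\varphi(0)$ and that $|p(0,\Lambda)-b(0)|\le C\varphi(0)$, uniformly in $\Lambda$.

The sets $E_1(0,\Lambda)$ therefore cover $\mathbb R^{n+1}$, and $\varphi$, $\mu$, $b$ are globally bounded. By Lemma 3.1(b), each component of $b$ is a bounded entire solution of a uniformly elliptic divergence form equation. Harnack's inequality makes it constant.

By (2.2), $\varphi$ is constant too. Integration gives (3.12) with $p=b$ and $a=\varphi^2$. Conversely, (3.12) has constant $J$, and its metric (2.1) is uniformly equivalent to the Euclidean metric on $\mathbb R^{n+1}$. □

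For constant $\lambda$, the cylinders (3.12) are the spacelike hyperplanes, so we recover the theorem of [5, 6].

**The factor $\sqrt{x_2-x_1}$ in dimension three.** Let $n=1$, $I=(0,\infty)$ and $\lambda=\sqrt t$, as in [4]. With $u=\log t$ and $x=z/\sqrt t$, the metric becomes
$$2\,du\,d\big(v+\tfrac14x^2\big)+\tfrac14x^2du^2+dx^2.$$
This is a Cahen–Wallach symmetric space. In what follows, $\Delta$ is the Laplacian in the variables $\zeta=(u,w)$.

On a maximal graph, the form $dw=\mu(dz-b\,dt)$ is closed. In the coordinates $(t,w)$, we have $z_t=b$ and $z_w=\varphi$, and (2.2) becomes $t^2z_{tt}+z_{ww}=0$. Hence
$$\Delta x=\tfrac14x,\qquad x_w>0,\qquad dV=\tfrac12\big(t^{-2}z_w^2-z_t^2\big)\,dt-z_tz_w\,dw.\tag{3.13}$$
The induced metric is $x_w^2|d\zeta|^2$. Conversely, the first two conditions in (3.13) make the last form closed and produce a maximal surface.

For a nonzero finite positive Borel measure $\nu$ on the unit circle, put
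$$\rho_\nu(\zeta)=\int_{S^1}e^{\zeta\cdot\xi/2}\,d\nu(\xi).$$
Every positive solution of $\Delta\rho=\rho/4$ on $\mathbb R^2$ has this form for a unique $\nu$ [18].

Given $\nu$, take $x=\int_0^w\rho_\nu\,dw+h(u)$, where $h''-h/4=-\partial_w\rho_\nu(u,0)$. Then (3.13) defines a maximal surface $\Sigma_\nu$. The choices of $h$ and of the constant in $V$ change it by the isometries
$$(t,v,z)\mapsto\big(t,\ v-pz-\tfrac12p^2t+c_1,\ z+pt+c_2\big).\tag{3.14}$$

**Theorem 3.7.** *Up to the isometries (3.14), the complete maximal surfaces of the three-dimensional space $\mathbb F_{\sqrt t}$ are exactly the surfaces $\Sigma_\nu$ for which*
$$\int_0^\infty\min_{|\zeta|=r}\rho_\nu(\zeta)\,dr=\infty.\tag{3.15}$$
*All of them are conformally equivalent to $\mathbb C$. Two such measures give the same surface up to (3.14) if and only if $d\nu'=e^{c\xi_2}d\nu$ for some $c\in\mathbb R$. Condition (3.15) holds whenever the support of $\nu$ lies in no closed semicircle.*

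*Proof.* By Lemma 2.2, a complete maximal surface is a graph over $(0,\infty)\times\mathbb R$. Since $w_z>0$, the map $(u,w)$ is a diffeomorphism onto a domain
$$\Omega=\{w_-(u)<w<w_+(u)\},$$
where $w_+$ is lower and $w_-$ is upper semicontinuous. On each vertical section, $x$ increases from $-\infty$ to $+\infty$.

Suppose that $w_+(u_0)<\infty$, and let $S=\{w\ge w_+(u)\}$, a closed set. Then $x\to+\infty$ whenever a point $(u_1,w_1)\in S$ is approached from $\Omega$. Indeed, choose $w'<w_+(u_1)$ with $x(u_1,w')$ large, and use $x(u,w)\ge x(u,w')$ near $(u_1,w_1)$.

Take a small disc about $(u_0,w_+(u_0))$ that lies in $\Omega\cup S$ and on whose intersection with $\Omega$ we have $x>1$. Since $\Delta\log x\le\frac14$, the function $\log x-u^2/8$, extended by $+\infty$ on $S$, is superharmonic on the disc and is not identically infinite. It is infinite on a vertical segment, which is impossible because segments are not polar [19]. Hence $w_+\equiv+\infty$, and similarly $w_-\equiv-\infty$.

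Thus $\Omega=\mathbb R^2$ and $x_w=\rho_\nu$ for a unique $\nu$. The only freedom is the additive constant in $w$, which multiplies $\nu$ by $e^{c\xi_2}$.

Condition (3.15) clearly implies completeness. Suppose instead that $m(r)=\min_{|\zeta|=r}\rho_\nu$ is integrable. The positive convex function $\rho_\nu$ then has infimum zero and no local minimum, so $m$ is nonincreasing. Let $\zeta_k$ attain $m(2^k)$. By convexity, the segment from $\zeta_k$ to $\zeta_{k+1}$ has length at most $3\cdot2^km(2^k)$. These lengths are summable and $|\zeta_k|\to\infty$, so the surface is incomplete.

Finally, if the support lies in no closed semicircle, compactness gives $c>0$ with $\nu\{\xi\cdot e\ge c\}\ge c$ for every unit vector $e$. Then $\rho_\nu\ge c$, and (3.15) holds. □

**Example 3.8.** Equal masses at $(0,\pm1)$ give, with a suitable normalization, $x=\sinh(w/2)$ and
$$v=\frac18\log t-\frac{|z|^2}{4t}.$$
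The same formula defines a maximal hypersurface of $\mathbb F_{\sqrt t}$ for every $n$, since $b=z/(2t)$ and $\varphi=\frac12t^{(n-1)/2}\sqrt{t+|z|^2}$ satisfy $D\varphi=\varphi\operatorname{div}b$. Its metric $\frac14(1+|x|^2)\,du^2+|dx|^2$ is complete, and $b$ is not constant. Thus, in every dimension, the conclusion of Theorem 3.6 fails for this factor on the half-space.

**Remark 3.9.** The screw motions with lightlike axis in [4] are generated by $t\,\partial_z-(z-c)\,\partial_v$. An invariant graph has the form $V=-(z-c)^2/(2t)+f(t)$. If it is maximal, then $\varphi$ is a multiple of $t$, so $\nu$ is a point mass at $(1,0)$ and (3.15) fails. Hence no complete maximal surface of this space is invariant under those screw motions.

**Remark 3.10.** The proof of Theorem 3.6 uses both bounds on $\lambda$. We do not know whether $\sup\lambda<\infty$ alone suffices in every dimension.
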